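# Nonnegative Weights Under Bounded Heterogeneity: Sharp Length Bounds for Balanced Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the standard deviation of treatment effects is at most $C$, Kwon and Sun's `regulaTE` gives the shortest linear fixed-length confidence interval (CI) for the average effect. In panels, it can weight some effects negatively. This paper finds the exact worst-case cost of requiring nonnegative weights for the average effect on the treated, in balanced panels with a binary treatment, i.i.d. Gaussian errors, and a confidence level of at least 95%. If the `regulaTE` half-length is $\rho C$, an explicit estimator with nonnegative weights lengthens the CI by a factor of at most $\sqrt{1+\rho^2/4}$ for $\rho\le\sqrt2$ and $3/\sqrt{8-\rho^2}$ for $\sqrt2\le\rho<\sqrt8$. The bound holds for every panel size and treatment pattern. Staggered adoption designs show that no CI that is monotone in the treated outcomes, linear or not, has a better guarantee.

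**Key words:** heterogeneous treatment effects, negative weights, staggered adoption

**JEL classification codes:** C12, C21, C23

## 1 Introduction

A bound on treatment effect heterogeneity lets a researcher use comparisons that would otherwise be discarded. Kwon and Sun (2026) show how to use them optimally. They bound the variance of the treatment effects (VCATE) by $C^2$ and prove that a ridge estimator, `regulaTE`, gives the shortest linear fixed-length CI under homoskedastic Gaussian errors. They also explain why the CI cannot adapt to an unknown $C$. It therefore matters what the procedure estimates when the chosen bound is too small.

Under unconfoundedness with discrete covariates, they show that the `regulaTE` weights are nonnegative. The estimand is then a convex average of effects whether or not the bound holds. They do not claim this property for staggered adoption, and it fails there. If all units are eventually treated, as in their hospitalization application, `regulaTE` has a negative weight at every positive penalty (Proposition 1). A large enough positive effect on the corresponding observation produces a significantly negative estimate.

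This paper determines how far their optimality and nonnegativity results can be combined in balanced panels. Let $\chi$ be the `regulaTE` half-length, and let $\chi_+$ be the smallest half-length available with nonnegative weights. Under their Gaussian benchmark, at confidence levels of at least 95%,

$$
\sup_{\text{designs with }\chi\le\rho C}\ \frac{\chi_+}{\chi}
=\begin{cases}
\sqrt{1+\rho^2/4}, & 0<\rho\le\sqrt2,\\[2pt]
3/\sqrt{8-\rho^2}, & \sqrt2\le\rho<\sqrt8,\\[2pt]
\infty, & \rho\ge\sqrt8 .
\end{cases}\tag{1}
$$

The supremum is over all numbers of units and periods and all binary treatment patterns, including those in which treatment switches off. Thus, if the half-length is at most $C$, removing every negative weight lengthens the CI by less than 12%. If it is at most $2C$, the cost is at most 50%. Theorems 1 and 2 refine (1) by giving the sharp factor as a function of the share of treated observations as well.

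The upper bound is constructive. On treated observations, the `regulaTE` weights are the sum of a unit score and a period score, less a constant. Both scores turn out to be nonnegative in every design. Replacing the sum by the product removes the negative weights, and the adjustment needed to do so has a small norm. The lower bound comes from staggered designs with three cohorts. It applies to every CI whose endpoints do not fall when a treated outcome rises.

**Related literature.** First, de Chaisemartin and D'Haultfœuille (2020) and Goodman-Bacon (2021) analyze negative weights in the two-way fixed effects (TWFE) regression. The former also bound its bias using the dispersion of the weights, as in (3) below. Callaway and Sant'Anna (2021), Sun and Abraham (2021), and Borusyak, Jaravel, and Spiess (2024) avoid negative weights by leaving heterogeneity unrestricted.

Second, Blandhol et al. (2022) and Poirier and Słoczyński (2026) characterize the causal interpretation that nonnegative weights provide. Halkiewicz (2026) shows that they do not by themselves make conventional TWFE inference valid. The intervals studied here have both nonnegative weights and correct coverage under the bound.

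Third, an early version of de Chaisemartin (2021) bounds the magnitude of the effects and, for staggered designs, minimizes worst-case mean squared error over nonnegative weights. It leaves signed weights for future work. I know of no earlier bound on the gap between the constrained and unconstrained optima under a VCATE bound.

Finally, the construction of bias-aware intervals follows Donoho (1994), Armstrong and Kolesár (2018), and Armstrong, Kolesár, and Kwon (2023). The lower bound uses a two-point argument in the tradition of Low (1997).

Section 2 defines the model. Section 3 gives the estimator and the matching bounds. Section 4 discusses sensitivity analysis and other designs, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup

### 2.1 Panel design

Units $i=1,\dots,N$ are observed in periods $t=1,\dots,T$, and

$$
Y_{it}=\gamma_i+\phi_t+d_{it}\tau_{it}+\varepsilon_{it}.\tag{2}
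$$

The treatment indicators $d_{it}\in\{0,1\}$ are fixed. The errors are independent $N(0,\sigma^2)$ with known $\sigma>0$. The design is *staggered* if $d_{it}$ is nondecreasing in $t$ for every unit.

Write $\mathbb E_n$ for the average over the $n=NT$ observations. Products and ratios of arrays are taken entry by entry. Let $m=\mathbb E_n[d]$ be the treated share. The target is the average effect on the treated (ATT), $\beta=\mathbb E_n[d\tau]/m$. The parameter space $\Theta_C$ leaves the unit and time effects free and imposes

$$
\mathbb E_n[d(\tau-\beta)^2]/m\le C^2 .
$$

Throughout, $C>0$, and the confidence level is $1-\alpha$ with $0<\alpha\le0.05$.

### 2.2 Linear estimators and nonnegative weights

Let $\mathcal Z$ be the set of $N\times T$ arrays whose rows and columns all sum to zero. The estimator $\hat\beta_a=\mathbb E_n[aY]$ has bounded bias on $\Theta_C$ exactly when $a$ belongs to

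$$
\mathcal A=\{a\in\mathcal Z:\mathbb E_n[da]=1\}.
$$

Assume that $\mathcal A$ is nonempty, which means that the TWFE coefficient is defined. For $a\in\mathcal A$, the bias is $\mathbb E_n[d(a-1/m)(\tau-\beta)]$. By the Cauchy–Schwarz inequality its largest magnitude is $Cb(a)$, and the standard deviation of $\hat\beta_a$ is $s(a)$, where

$$
b(a)^2=m\,\mathbb E_n[da^2]-1,\qquad s(a)^2=\sigma^2\,\mathbb E_n[a^2]/n.\tag{3}
$$

Let $\mathrm{cv}_\alpha(z)$ be the $1-\alpha$ quantile of $|N(z,1)|$. The heterogeneity-aware CI is $\hat\beta_a\pm\chi(a)$, with

$$
\chi(a)=s(a)\,\mathrm{cv}_\alpha\big(Cb(a)/s(a)\big).
$$

Say that $a\in\mathcal A$ has *nonnegative weights*, written $a\in\mathcal A_+$, if $a_{it}\ge0$ whenever $d_{it}=1$. If $a\in\mathcal A_+$ and all effects are nonnegative, the CI lies entirely below zero with probability at most $\alpha/2$, however large the true VCATE is. The two half-lengths to be compared are

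$$
\chi=\min_{a\in\mathcal A}\chi(a),\qquad \chi_+=\inf_{a\in\mathcal A_+}\chi(a).
$$

The first is the `regulaTE` half-length, by Theorem 1 of Kwon and Sun (2026).

For staggered designs, Kwon and Sun use cohort fixed effects and cohort-by-period treatment effects. This gives the same $\chi$ and $\chi_+$. In either model, averaging the weights within cohort-period cells preserves nonnegativity and increases neither worst-case bias nor variance. For weights that are constant within those cells, the two models have the same constraints and the same worst-case bias.

## 3 Heterogeneity-aware intervals with nonnegative weights

### 3.1 The product-weight procedure

The `regulaTE` estimator with penalty $\lambda>0$ minimizes the average squared residual in (2) plus $\lambda$ times VCATE. Put $\ell=\lambda/m$. Let $f$ be the fitted values from the regression of $d$ on unit and time effects, with observation weights $1/(d_{it}+\ell)$. Lemma A.1 shows that the `regulaTE` weights are

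$$
a_\lambda=\frac{g}{\mathbb E_n[dg]},\qquad g=\frac{d-f}{d+\ell}.\tag{4}
$$

Define unit scores, period scores, and their common mean by

$$
x_i=1-\frac1T\sum_t f_{it},\qquad y_t=1-\frac1N\sum_i f_{it},\qquad \mu=1-\mathbb E_n[f].
$$

Since $f$ is additive in $i$ and $t$, we have $1-f_{it}=x_i+y_t-\mu$. On treated observations, the `regulaTE` weights are therefore proportional to $x_i+y_t-\mu$.

The *product weights* are

$$
a^+_\lambda=\frac{g^+}{\mathbb E_n[dg^+]},\qquad
g^+_{it}=g_{it}+\frac{(x_i-\mu)(y_t-\mu)}{(1+\ell)\mu}.\tag{5}
$$

The added term has the form of Tukey's (1949) interaction. Its rows and columns sum to zero, so the fixed effects still cancel. On treated observations,

$$
g^+_{it}=\frac{x_iy_t}{(1+\ell)\mu}.
$$

Lemma A.2 shows that $\mu>0$ and that all scores are nonnegative. Hence $a_\lambda^+\in\mathcal A_+$ whenever $\mathbb E_n[dg^+]>0$.

**Example (Staggered adoption).** Here the scores have a closed form. Let $v_t$ be the share of units that are untreated in period $t$, with $v_{T+1}=0$. Put $A_t=\ell+t/T$ and $B_t=\ell+v_t$.

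**Proposition 1.** *In a staggered design, if unit $i$ has $e_i$ untreated periods, then*

$$
x_i=c\sum_{j=1}^{e_i}\frac{1}{TA_{j-1}A_jB_j},\qquad
y_t=c\sum_{j=t}^{T}\frac{v_j-v_{j+1}}{A_jB_jB_{j+1}},\qquad
\frac1c=\sum_{j=1}^{T}\frac{1}{TA_{j-1}A_jB_j}.
$$

*If every unit is treated in period $T$, then for every $\lambda>0$, `regulaTE` puts negative weight on the earliest cohort in that period.*

As $\lambda\to\infty$, the product $x_iy_t$ tends to $(e_i/T)v_t$. This is proportional to the number of two-by-two comparisons in which $(i,t)$ is the only treated observation. The product weights can thus be viewed as a ridge analogue of deleting the comparisons with already-treated controls from the Goodman-Bacon decomposition.

#### 3.1.1 Length of the interval

For $\rho>0$ and $0<m<1$, let

$$
q=\frac{\rho^2}{1+\rho^2},\qquad
\eta(\nu)=\frac{\nu(1-\nu)}{(2-\nu)^2},\qquad
K(\rho,m)=\sqrt{\frac{1+\eta(mq)}{1-\rho^2\eta(mq)}},\tag{6}
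$$

with $K=\infty$ if $\rho^2\eta(mq)\ge1$. On $[0,1]$, the function $\eta$ has maximum $1/8$, attained at $\nu=2/3$.

**Theorem 1.** *Consider any design in Section 2, and suppose that $K(\chi/C,m)<\infty$. There is a length-minimizing `regulaTE` penalty $\lambda^*$ for which $a^+_{\lambda^*}\in\mathcal A_+$ and*

$$
\chi_+\le\chi(a^+_{\lambda^*})\le K(\chi/C,m)\,\chi .
$$

The treatment pattern enters the bound only through $\chi/C$ and $m$. The theorem requires neither never-treated units nor a common pre-treatment period. The product weights need not attain $\chi_+$ in a particular design, but Section 3.2 shows that their guarantee is the best possible.

#### 3.1.2 Implementation

Given $\lambda$, the product weights require one weighted regression and use no outcome data. Lemma 1 of Kwon and Sun (2026) therefore applies to them. It gives asymptotic coverage for nonrandom weights under independent mean-zero errors, provided that the variances are bounded away from zero, a moment above the second is bounded, $\max a_{it}^2/\sum a_{it}^2\to0$, and the variance estimator is uniformly consistent in ratio. The length comparison in Theorem 1 concerns the Gaussian benchmark only.

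### 3.2 Necessity of the additional length

Call a CI *monotone* if both endpoints are nondecreasing in every treated outcome. It may be nonlinear, and its length may depend on the data. For $a\in\mathcal A$, the interval $\hat\beta_a\pm\chi(a)$ is monotone exactly when $a\in\mathcal A_+$.

**Theorem 2.** *Fix $C,\sigma>0$. Consider a staggered design in which a share $p\in(0,1)$ of the units is always treated, the periods in which all units are treated also have share $p$, and $m>p(2-p)$. Define $\rho_0>0$ by*

$$
\frac{\rho_0^2}{1+\rho_0^2}=\frac{2p}{(1+p)m}.
$$

*Then $K(\rho_0,m)<\infty$, and the following hold.*

*(i) Let a monotone CI have coverage at least $1-\alpha$ on $\Theta_C$. At every parameter with constant effects, its length is at least $2C\rho_0K(\rho_0,m)$ with probability at least $1-2\alpha$.*

*(ii) Replace each unit by $k$ units with the same treatment path. As $k\to\infty$, $\chi/C\to\rho_0$ and $\chi_+/\chi\to K(\rho_0,m)$.*

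*(iii) The pairs $(\rho_0,m)$ generated by such designs with three cohorts are dense in $\{(\rho,m):K(\rho,m)<\infty\}$.*

For example, take four periods. Half of the units are always treated, a quarter adopt in period 2, and a quarter adopt in period 3. With many units, the `regulaTE` half-length tends to $C\sqrt{32/7}\approx2.14\,C$. Every valid monotone fixed-length CI has half-length at least $C\sqrt{12}\approx3.46\,C$, and the product weights attain this value in the limit.

The gap arises because comparisons with already-treated units are informative about effects that have no untreated comparison. Under the VCATE bound, this information narrows the range of possible ATTs. A monotone interval cannot use it to that end.

**Remark 1.** The conclusion does not depend on a failure of point identification. Appendix A.3 modifies these designs so that every effect is identified, with $\sigma$ growing along the sequence. The limits in (ii) are unchanged, and (i) holds with probability at least $1-2\alpha-o(1)$.

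Maximizing over the treated share gives the bound stated in the introduction.

**Corollary 1.** *Fix $C,\sigma>0$. Equation (1) holds, with the supremum taken either over all designs in Section 2 or over the staggered ones.*

## 4 Sensitivity analysis and other designs

### 4.1 Balanced panels

Theorem 1 can be evaluated from a `regulaTE` sensitivity plot and the treated share. Table 1 reports some values.

**Table 1: Worst-case length ratio $K(\rho,m)$**

| $\rho=\chi/C$ | $m=0.25$ | $m=0.5$ | $m=0.75$ | Supremum over $m$ |
|---|---|---|---|---|
| 0.5 | 1.01 | 1.02 | 1.02 | 1.03 |
| 1 | 1.03 | 1.06 | 1.09 | 1.12 |
| 2 | 1.14 | 1.32 | 1.48 | 1.50 |
| 2.5 | 1.26 | 1.71 | 2.26 | 2.27 |

If $C$ is fixed and the `regulaTE` half-length tends to zero, the relative cost of nonnegative weights is at most $\chi^2/(8C^2)$ eventually. It therefore vanishes along any sequence of balanced panels, however slowly the interval shrinks.

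At a positive breakdown value where the CI just touches zero, $\rho$ is the absolute point estimate divided by the breakdown value. If that value is at least half the absolute estimate, nonnegative weights lengthen the CI there by at most 50%. This is a statement about length, since the center of the interval also changes.

### 4.2 Group-specific time effects

Researchers often include region-by-year effects. The sample is then a union of balanced panels, each with its own time effects. The threshold $\sqrt8$ is unchanged, but the worst-case cost no longer vanishes for short intervals.

**Proposition 2.** *Let the sample be a finite union of balanced panels with separate unit and time effects. Define the ATT and VCATE over all treated observations, and keep the other assumptions of Section 2. For fixed $C,\sigma>0$ and $0<\rho<\sqrt8$, the supremum of $\chi_+/\chi$ over such designs with $\chi\le\rho C$ equals $3/\sqrt{8-\rho^2}$.*

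### 4.3 Unbalanced panels

Without balance, no bound of this kind holds for any $\rho$. For $j=1,\dots,J$, let unit $j$ be observed untreated in period $j$ and treated in period $j+1$. Let one more unit be observed in periods $1$ and $J+1$ and treated in both.

The zero row and column sums determine the estimator uniquely. Its $J+2$ treated observations receive coefficients $\pm1/J$, exactly one of which is negative. Hence $\mathcal A_+$ is empty, and it remains empty when units are replicated. With many replications, however, $\chi/C$ approaches $\sqrt{(J+2)^2/J^2-1}$, which is arbitrarily small for large $J$.

## 5 Conclusion

In balanced panels under the Gaussian benchmark, the optimal length of `regulaTE` and nonnegative weights can be combined up to the factor $K(\chi/C,m)$, and this factor is sharp. It is close to one when the interval is short relative to the heterogeneity bound. Its supremum over designs diverges as the half-length approaches $\sqrt8\,C$. The product weights achieve the guarantee through a rank-one adjustment. The corresponding sharp factors under serially correlated errors or continuous covariates remain open.

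## Appendix A: Proofs of Main Results

Section A.1 establishes the properties of the weights. Section A.2 converts them into a bound on CI length. Section A.3 proves the lower bounds, and Section A.4 treats unions of panels.

### A.1 Proofs for Section 3.1: Lemmas A.1 and A.2, and Proposition 1

Fix $\lambda>0$ and $\ell=\lambda/m$. For $a\in\mathcal A$ and $h\in\mathcal Z$, define

$$
r_\lambda(a)=b(a)^2+\lambda\mathbb E_n[a^2],\qquad
\mathcal L(h)=\mathbb E_n[d(1-h)^2]+\ell\,\mathbb E_n[h^2].
$$

Expanding gives

$$
\mathcal L(h)=m-2\mathbb E_n[dh]+\mathbb E_n[(d+\ell)h^2].\tag{A.1}
$$

For $a\in\mathcal A$, equation (3) gives $\mathbb E_n[(d+\ell)a^2]=(1+r_\lambda(a))/m$. Hence

$$
\min_{\theta\in\mathbb R}\mathcal L(\theta a)=m\,\frac{r_\lambda(a)}{1+r_\lambda(a)}.\tag{A.2}
$$

**Lemma A.1 (Weighted regression representation).** *The array $g$ in (4) uniquely minimizes $\mathcal L$ on $\mathcal Z$. The minimum $\nu$ satisfies*

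$$
\nu=m-\mathbb E_n[dg]=\mathbb E_n[f]\in(0,m).
$$

*The array $a_\lambda$ uniquely minimizes $r_\lambda$ on $\mathcal A$ and gives the `regulaTE` estimator with penalty $\lambda$.*

*Proof.* The normal equations for $f$ state that $g\in\mathcal Z$. Since $f$ is additive, it is orthogonal to $\mathcal Z$. Therefore

$$
\mathbb E_n[(d+\ell)gh]=\mathbb E_n[dh]\qquad\text{for all }h\in\mathcal Z.\tag{A.3}
$$

Combining (A.1) and (A.3) gives

$$
\mathcal L(h)=m-\mathbb E_n[dg]+\mathbb E_n[(d+\ell)(h-g)^2].\tag{A.4}
$$

Thus $g$ is the unique minimizer. Also, $\mathbb E_n[f]=m-\mathbb E_n[(d+\ell)g]=m-\mathbb E_n[dg]$. The minimum is positive because $\ell,m>0$, and it is below $m$ by (A.2). So $\mathbb E_n[dg]>0$, and (A.2) shows that $a_\lambda$ uniquely minimizes $r_\lambda$.

The ridge objective is

$$
\mathbb E_n[(Y-\gamma-\phi-d\tau)^2]+\ell\,\mathbb E_n[d(\tau-\beta)^2].
$$

We may treat $\beta$ as a free parameter, because its minimizing value is the treated mean of $\tau$. Minimizing over $\tau$ first leaves the regression of $Y$ on $d$ and the fixed effects, with weights $\ell/(d+\ell)$. By the Frisch–Waugh–Lovell theorem, the coefficient on $d$ is $\mathbb E_n[gY]/\mathbb E_n[dg]$. In a staggered design, $g$ is constant within cohort-period cells, and the same calculation on cell means gives the same coefficient for the cohort specification. ∎

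**Lemma A.2 (Product weights).** *We have $\mu=1-\nu>0$, and $x_i,y_t\ge0$ for all $i,t$. Moreover, for some $\theta>0$,*

$$
\mathcal L(\theta g^+)\le\nu\,(1+\eta(\nu)).
$$

*Proof.* Lemma A.1 gives $\mu=1-\nu>0$.

*Step 1: the scores are nonnegative.* Checking treated and untreated observations separately gives

$$
(1+\ell)g=(1-f)-(1-d)(1+f/\ell).
$$

Average this identity over row $i$, and substitute $f_{it}=1+\mu-x_i-y_t$. Do the same for column $t$. With $u_i$ and $v_t$ denoting the untreated shares of row $i$ and column $t$,

$$
\begin{aligned}
(\ell+u_i)x_i&=\ell u_i+\frac1T\sum_{t:\,d_{it}=0}(1+\mu-y_t),\\
(\ell+v_t)y_t&=\ell v_t+\frac1N\sum_{i:\,d_{it}=0}(1+\mu-x_i).
\end{aligned}\tag{A.5}
$$

Let $\Delta$ be the largest distance of any score from the interval $I=[0,1+\mu]$. By (A.5), $x_i$ is a convex combination of $u_i\in I$ and the numbers $1+\mu-y_t$. Each of the latter lies within $\Delta$ of $I$, and their total weight is $u_i/(\ell+u_i)\le1/(1+\ell)$. The same argument applies to $y_t$. Hence $\Delta\le\Delta/(1+\ell)$, so $\Delta=0$.

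*Step 2: the adjustment is small.* We have $\mathbb E_n[g]=\mathbb E_n[fg]=0$, and $f=-\ell g$ on untreated observations. Therefore

$$
\begin{aligned}
\mathbb E_n[f(d-f)]&=\mathbb E_n[(d+\ell)fg]=-\mathbb E_n[(1-d)fg]=\ell\,\mathbb E_n[(1-d)g^2]\ge0,\\
\mathbb E_n[f(1-d)]&=-\ell\,\mathbb E_n[(1-d)g]=\ell\,\mathbb E_n[dg]\ge0.
\end{aligned}
$$

Adding these inequalities gives $\mathbb E_n[f^2]\le\mathbb E_n[f]=\nu$. Let $V_x$ and $V_y$ be the empirical variances of the scores. Because the panel is balanced,

$$
V_x+V_y=\mathbb E_n[f^2]-\nu^2\le\nu\mu .
$$

Write $w=g^+-g\in\mathcal Z$. Then

$$
(1+\ell)\,\mathbb E_n[w^2]=\frac{V_xV_y}{(1+\ell)\mu^2}\le\frac{(V_x+V_y)^2}{4\mu^2}\le\frac{\nu^2}{4}.\tag{A.6}
$$

*Step 3: rescaling.* Since $\theta g^+-g=\theta w-(1-\theta)g$, equations (A.3) and (A.4) give

$$
\mathcal L(\theta g^+)=\nu+\theta^2\mathbb E_n[(d+\ell)w^2]-2\theta(1-\theta)\mathbb E_n[dw]+(1-\theta)^2\mathbb E_n[dg].
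$$

Now substitute the three identities

$$
d+\ell=(1+\ell)-(1-d),\qquad \mathbb E_n[dw]=-\mathbb E_n[(1-d)w],\qquad \mathbb E_n[dg]=\mu-\mathbb E_n[1-d].
$$

The terms containing $1-d$ form a square:

$$
\mathcal L(\theta g^+)=\nu+\theta^2(1+\ell)\mathbb E_n[w^2]+(1-\theta)^2\mu-\mathbb E_n\big[(1-d)(\theta w-1+\theta)^2\big].
$$

Drop the last term, apply (A.6), and choose $\theta=4\mu/(4\mu+\nu^2)$. Since $4\mu+\nu^2=(2-\nu)^2$,

$$
\mathcal L(\theta g^+)\le\nu+\frac{\mu\nu^2}{4\mu+\nu^2}=\nu(1+\eta(\nu)).\qquad∎
$$

*Proof of Proposition 1.* For $e=0,\dots,T$, define $x(e)$ by

$$
A_e\,x(e)=\frac1T\sum_{t\le e}(\ell+1+\mu-y_t).
$$

By (A.5), $x_i=x(e_i)$. Also $x(0)=0$, and $x(T)=1$ because the $y_t$ have mean $\mu$. A share $v_e-v_{e+1}$ of the units has exactly $e\ge1$ untreated periods. The second equation in (A.5) thus becomes

$$
B_t\,y_t=\sum_{e=t}^T(v_e-v_{e+1})(\ell+1+\mu-x(e)).
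$$

Set $y_{T+1}=0$ and $\Gamma_t=\ell+1+\mu-x(t)-y_t$. Taking first differences in both displays yields

$$
x(t)-x(t-1)=\frac{\Gamma_t}{TA_{t-1}},\qquad y_t-y_{t+1}=\frac{(v_t-v_{t+1})\Gamma_t}{B_{t+1}}.
$$

Insert these into $\Gamma_{t+1}-\Gamma_t=(y_t-y_{t+1})-(x(t+1)-x(t))$. The result is $\Gamma_{t+1}A_{t+1}/A_t=\Gamma_tB_t/B_{t+1}$, so $A_tB_t\Gamma_t$ equals a constant $c$. Summing the differences gives the formulas for the scores, and $x(T)=1$ determines $c>0$.

In particular, $x(e)$ is strictly increasing. Since $\mathcal A$ is nonempty, there are at least two cohorts, so the earliest has $x_i<\mu$. If $v_T=0$, then $y_T=0$, and $x_i+y_T-\mu<0$. ∎

### A.2 Proof of Theorem 1 for Section 3.1.1

The following lemma is the reason for the restriction $\alpha\le0.05$.

**Lemma A.3 (Quadratic upper bounds on CI length).** *For every $z\ge0$ there are $P\ge1$ and $Q>0$ such that*

$$
s^2\,\mathrm{cv}_\alpha(B/s)^2\le PB^2+Qs^2\qquad\text{for all }B\ge0,\ s>0,
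$$

*with equality when $B/s=z$.*

*Proof.* Write $c=c(z)=\mathrm{cv}_\alpha(z)$. Differentiating $\Phi(c-z)-\Phi(-c-z)=1-\alpha$ gives $c'=\tanh(cz)$. The derivative of $c^2$ with respect to $z^2$ is therefore

$$
P(z)=c\tanh(cz)/z,
$$

with $P(0)=c(0)^2$. We show that $P$ is nonincreasing.

For $z>0$, put $\xi=cz$, $U=\xi\tanh(\xi)/c^2$, and $S=2\xi/\sinh(2\xi)$. Differentiation gives $zP'/P=U+S(1+U)-1$. This is nonpositive exactly when

$$
c^2\ge\xi\tanh(\xi)\left(1+\frac{4\xi}{\sinh(2\xi)-2\xi}\right).
$$

The right side is at most $\xi+3$, because $\tanh\xi\le\min(1,\xi)$ and $\sinh(2\xi)-2\xi\ge4\xi^3/3$. For the left side, $c\ge z+\Phi^{-1}(1-\alpha)$ and $c\ge\Phi^{-1}(1-\alpha/2)$. Hence $c^2\ge\xi+1.64\times1.95>\xi+3$.

Thus $c^2$ is concave in $z^2$. Since $c/z\to1$ as $z\to\infty$, $P$ decreases to one, so $P\ge1$. The tangent line at $z^2$ has slope $P$ and intercept $Q=c^2-cz\tanh(cz)>0$. Multiplying the tangent inequality by $s^2$ proves the lemma. ∎

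*Proof of Theorem 1.* We first record two facts about $K$. By (6), $K(\rho,m)$ is finite exactly when $q^+:=q(1+\eta(mq))<1$, and in that case

$$
\rho^2K(\rho,m)^2=\frac{q^+}{1-q^+}.\tag{A.7}
$$

Also, $K$ is nondecreasing in $\rho$. Indeed,

$$
\frac1{K^2-1}=\frac{1-q}{1-mq}\cdot\frac{(2-mq)^2}{mq}-q
$$

when $K$ is finite. The right side decreases in $q$, and it is positive exactly when $K$ is finite.

Let $a^*$ minimize $\chi(a)$ on $\mathcal A$. A minimizer exists because $\chi(a)$ is continuous and at least $\mathrm{cv}_\alpha(0)s(a)$. Apply Lemma A.3 at $z=Cb(a^*)/s(a^*)$, and set $\lambda^*=Q\sigma^2/(nPC^2)$. By (3),

$$
\chi(a)^2\le PC^2\,r_{\lambda^*}(a)\qquad\text{for all }a\in\mathcal A,\tag{A.8}
$$

with equality at $a^*$. Hence $a^*$ minimizes $r_{\lambda^*}$. By Lemma A.1, $a^*=a_{\lambda^*}$, so $\lambda^*$ is a length-minimizing penalty.

Put $r=r_{\lambda^*}(a^*)=\chi^2/(PC^2)$. Because $P\ge1$, we have $K(\sqrt r,m)\le K(\chi/C,m)<\infty$. Evaluate $q$ and $q^+$ at $\rho=\sqrt r$. Then $\nu=mq$ by (A.2), and Lemma A.2 gives $\mathcal L(\theta g^+)\le mq^+<m$.

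By (A.1), this forces $\mathbb E_n[dg^+]>0$, so $a^+_{\lambda^*}\in\mathcal A_+$. By (A.2) and (A.7), $r_{\lambda^*}(a^+_{\lambda^*})\le rK(\sqrt r,m)^2$. Finally, (A.8) gives

$$
\chi(a^+_{\lambda^*})^2\le PC^2r\,K(\sqrt r,m)^2\le\chi^2K(\chi/C,m)^2.\qquad∎
$$

### A.3 Proofs for Section 3.2: Theorem 2, Remark 1, and Corollary 1

*Proof of Theorem 2.* Let $E_i$ indicate the always-treated units, and let $F_t$ indicate the periods in which all units are treated. At $\rho=\rho_0$ we have $mq=2p/(1+p)$. Substitution gives

$$
\eta(mq)=\frac{p(1-p)}2,\qquad q^+=\frac{p(2-p)}{m}<1.\tag{A.9}
$$

Thus $K(\rho_0,m)$ is finite, and $q^+$ is the share of treated observations with $E_i=1$ or $F_t=1$.

(i) Fix a parameter with constant effect $\beta_0$, and let $Y$ be the outcome array under it. Put $\delta=C/\sqrt{q^+(1-q^+)}$. Define an alternative by setting

$$
\tau_{it}=\beta_0+\delta\max(E_i,F_t),
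$$

lowering $\gamma_i$ by $\delta E_i$, and lowering $\phi_t$ by $\delta F_t$. These parameters are constant within cohorts whenever the original ones are. The alternative has VCATE equal to $C^2$. Its ATT is $\beta_0+H$, where, by (A.7),

$$
H=\delta q^+=C\sqrt{q^+/(1-q^+)}=C\rho_0K(\rho_0,m).
$$

With the same errors, the outcomes under the alternative are $Y'_{it}=Y_{it}-\delta E_iF_t$. They differ from $Y$ only in that some treated outcomes are lower. Coverage implies that the upper endpoint computed from $Y'$ is at least $\beta_0+H$ with probability at least $1-\alpha$. By monotonicity, the same holds for the upper endpoint computed from $Y$.

Replacing $\delta$ by $-\delta$ shows that the lower endpoint computed from $Y$ is at most $\beta_0-H$ with probability at least $1-\alpha$. A union bound proves (i).

(ii) We construct an estimator with $b(a)=\rho_0$. Start from the array

$$
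-\frac{(E_i-p)(F_t-p)}{1-p^2},
$$

which lies in $\mathcal Z$. Consider any treated observation $(i,t)$ with $E_i=F_t=0$, and let $j$ be a unit in the last cohort. Then $(i,1)$, $(j,1)$, and $(j,t)$ are untreated. Add $1/(1-p^2)$ at $(i,t)$ and $(j,1)$, and subtract it at $(i,1)$ and $(j,t)$.

Doing this for every such observation gives an array $h\in\mathcal Z$ whose treated entries are

$$
h_{it}=\begin{cases}1,&E_i+F_t=0,\\ p/(1+p),&E_i+F_t=1,\\ -(1-p)/(1+p),&E_i+F_t=2.\end{cases}
$$

These three groups make up shares $m-p(2-p)$, $2p(1-p)$, and $p^2$ of the panel. Consequently,

$$
\mathbb E_n[dh]=\mathbb E_n[dh^2]=m-\frac{2p}{1+p}=m(1-q).
$$

By (3), $a=h/\mathbb E_n[dh]$ has $b(a)^2=q/(1-q)=\rho_0^2$.

Repeating each row $k$ times preserves $b(a)$ and sends $s(a)$ to zero. Hence $\limsup\chi/C\le\rho_0$. Part (i) gives $\chi_+\ge C\rho_0K(\rho_0,m)$ for every $k$. Theorem 1 and the monotonicity of $K$ then rule out $\chi/C<\rho_0$. So $\chi/C\to\rho_0$, and the two bounds on $\chi_+$ give $\chi_+/\chi\to K(\rho_0,m)$ by continuity.

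(iii) Given $(\rho,m)$ with $K(\rho,m)<\infty$, set $p=mq/(2-mq)\in(0,1)$. By (A.9), finiteness of $K$ means that $p(2-p)<m<1$. Approximate $p$ by a rational number, and take $N$ and $T$ to be large multiples of its denominator.

Let a share $p$ of the units be always treated, and let the last cohort adopt in period $(1-p)T+1$. The size and adoption date of one intermediate cohort can be chosen so that the treated fraction of the block $\{E_i=F_t=0\}$ approximates any number in $(0,1)$. The treated share thus approximates any $m\in(p(2-p),1)$, and $\rho_0$ is continuous in $(p,m)$. ∎

*Proof of Remark 1.* Start from a design in Theorem 2 and repeat every unit and every period $k$ times. Add one never-treated unit and one initial period in which no unit is treated. Set $E_i=0$ and $F_t=0$ for these additions, and let $\sigma^2=k^{3/2}$. Every effect is now identified by a two-by-two comparison, and the treated share tends to $m$.

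Repeat the array $h$ in the same way and extend it by zeros. The resulting estimator has $b=\rho_0$ and $s^2=O(k^{-1/2})$, so $\limsup\chi/C\le\rho_0$.

The alternatives in part (i) now also shift $O(k)$ untreated means, each by $\delta$ in absolute value. Removing these shifts changes the outcome distribution by $O(\sqrt k/\sigma)=o(1)$ in total variation. Thus (i) holds with probability at least $1-2\alpha-o(1)$. In particular, $\chi_+\ge C\rho_0K(\rho_0,m)$ for large $k$. The limits in (ii) follow from Theorem 1, using the monotonicity of $K$ in $\rho$ and its continuity in both arguments. ∎

*Proof of Corollary 1.* Writing $p=\nu/(2-\nu)$ gives $\eta(\nu)=p(1-p)/2$. So $\eta$ increases on $[0,2/3]$ and has maximum $1/8$.

If $\rho^2\le2$, then $q\le2/3$. The supremum of $\eta(mq)$ over $m$ is then $\eta(q)=\rho^2/(2+\rho^2)^2$, which gives $\sup_mK^2=1+\rho^2/4$. If $2<\rho^2<8$, then $m=2/(3q)$ attains $\eta=1/8$, which gives $\sup_mK^2=9/(8-\rho^2)$.

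Theorem 1 gives the upper bound in (1). Parts (ii) and (iii) of Theorem 2, applied with $\rho_0$ slightly below $\rho$, give the lower bound within staggered designs. Letting $\rho_0\uparrow\sqrt8$ gives the last case. ∎

### A.4 Proof of Proposition 2 for Section 4.2

Now $\mathcal Z$ consists of the arrays with zero row and column sums within each panel. Equations (3), (A.1), (A.2), and (A.8) continue to hold. The loss $\mathcal L$ is a size-weighted average of the losses in the separate panels, all with the same $\ell$.

Each panel has an array that is nonnegative on treated observations and whose loss is at most $9/8$ times the minimum for that panel. If the panel's TWFE coefficient is defined, this follows from Lemma A.2 and $\eta\le1/8$. Otherwise the zero array is the minimizer, by (A.1).

Combine these arrays and repeat the proof of Theorem 1 with $q^+=9q/8$. Since $q^+/(1-q^+)=9r/(8-r)$ and $r\le\rho^2$, we obtain $\chi_+\le3\chi/\sqrt{8-\rho^2}$.

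For sharpness, take a panel from Theorem 2 with $p=1/2$. Add a second panel with never-treated units and a single adoption date after period 1. Let $n_1$ be the number of observations in the first panel, and let $M$ be the total number of treated observations. Extend $h$ by giving weight one to each treated observation in the second panel, using two-by-two comparisons.

The calculations in parts (i) and (ii) of Theorem 2 now apply with

$$
q=\frac{2n_1}{3M},\qquad q^+=\frac{3n_1}{4M}=\frac98\,q .
$$

Put $\rho_0^2=q/(1-q)$. As units are replicated, $\limsup\chi/C\le\rho_0$, while $\chi_+\ge3C\rho_0/\sqrt{8-\rho_0^2}$. The attainable values of $M/n_1$ are dense in $(3/4,\infty)$, so those of $\rho_0$ are dense in $(0,\sqrt8)$. Letting $\rho_0\uparrow\rho$ completes the proof. ∎

## References

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86(2), 655–683.

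Armstrong, T. B., M. Kolesár, and S. Kwon (2023). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Borusyak, K., X. Jaravel, and J. Spiess (2024). Revisiting event-study designs: Robust and efficient estimation. *Review of Economic Studies* 91(6), 3253–3285.

Callaway, B. and P. H. C. Sant'Anna (2021). Difference-in-differences with multiple time periods. *Journal of Econometrics* 225(2), 200–230.

de Chaisemartin, C. (2021). The minimax estimator of the average treatment effect, among linear combinations of estimators of bounded conditional average treatment effects. arXiv:2105.08766, early version.

de Chaisemartin, C. and X. D'Haultfœuille (2020). Two-way fixed effects estimators with heterogeneous treatment effects. *American Economic Review* 110(9), 2964–2996.

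Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22(1), 238–270.

Goodman-Bacon, A. (2021). Difference-in-differences with variation in treatment timing. *Journal of Econometrics* 225(2), 254–277.

Halkiewicz, S. M. S. (2026). Positive weights do not certify TWFE inference: A design diagnostic under treatment-effect heterogeneity. arXiv:2611.18116.

Kwon, S. and L. Sun (2026). Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454, version of August 2026.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25(6), 2547–2554.

Poirier, A. and T. Słoczyński (2026). Quantifying the internal validity of weighted estimands. arXiv:2404.14603.

Sun, L. and S. Abraham (2021). Estimating dynamic treatment effects in event studies with heterogeneous treatment effects. *Journal of Econometrics* 225(2), 175–199.

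Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics* 5(3), 232–242.
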